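# Size and power of the partial likelihood ratio test in the Cox model at exponentially small significance levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Selection among very many features in the Cox model requires tests at very small significance levels, where the classical theory of the partial likelihood does not apply. We give a finite-sample theory for such levels. Suppose that the subjects are independent, that their hazards have a common bound with integral at most $A$, and that the $d$-dimensional covariates, standardized by the information matrix, have norm at most $\epsilon$. Put $\Delta=(2Ad)^\nu\epsilon$, where $\nu$ is an absolute constant, and consider normal deviates $x\ge0$ with $\Delta(1+x)\le1$. Over classes of laws defined by such bounds, the one-sided partial likelihood ratio test for a single coefficient, with threshold $x+\Delta$, has the nominal level and is uniformly most powerful up to an error $2\Delta$ among all tests based on the full data. The chi-square approximation to the partial likelihood ratio has relative error at most $\Delta(1+x)$. For identically distributed subjects with a fixed number of bounded covariates and nonsingular information, $\Delta=O(n^{-1/2})$, so all levels down to $e^{-cn}$ are covered. In that case the normal approximation to the score and Wald statistics fails from $x\asymp n^{1/6}$ on, unless a third moment vanishes. We apply the results to the extended Bayesian information criterion (EBIC), with exponentially many bounded features and models of bounded size.

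**Keywords** Cox model · Partial likelihood ratio · Large deviations · Power envelope · Extended Bayesian information criterion

## 1 Introduction

A genetic study of survival compares each of $p$ features with a threshold corresponding to a significance level of about $1/p$. This is explicit in association scans and implicit in the EBIC of Chen and Chen (2008). Luo et al. (2015) proved that the EBIC is selection consistent in the Cox model when $p=O(n^\kappa)$, and Hong et al. (2019) used it to stop forward regression. The argument of Luo et al. passes from the partial likelihood ratio to the score, and bounds the tail of the score at deviates $x=o(n^{1/6})$. Two questions remain. How far into the tail is the partial likelihood ratio correctly calibrated? And could another statistic, perhaps one using the failure times that the partial likelihood discards, find more relevant features at the same level?

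At fixed levels the answers are classical. The partial likelihood of Cox (1972) has the usual limit theory (Andersen and Gill 1982) and is efficient against contiguous alternatives (Efron 1977; Begun et al. 1983; Choi et al. 1996). Higher-order refinements were studied by Gu and Zheng (1993) and Pierce and Bellio (2015). These results do not control errors relative to a level that tends rapidly to zero. At such a level, moreover, the alternatives of interest are not contiguous. In practice the score test is badly calibrated for rare variants and is corrected by saddlepoint methods (Bi et al. 2020).

The closest results at small levels are parametric. Bahadur (1967) proved that likelihood ratio tests have the best error exponent. Oosterhoff and van Zwet (1972) and Kallenberg (1978) studied their shortfall from the power envelope in multinomial and exponential families. For the accuracy of their tail approximations, see Woodroofe (1978), Barndorff-Nielsen and Wood (1998) and Mykland (1999). Chardon et al. (2026) determine likelihood ratio quantiles in logistic regression up to constant factors, for arbitrary designs. The Cox model adds an infinite-dimensional nuisance parameter, and its log partial likelihood is not a sum of independent terms.

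In this paper we answer both questions for independent subjects with bounded cumulative hazards and small leverage. The main step is a representation. Each alternative that is not too distant has a least favourable null law. Under the alternative, the *full* log likelihood ratio of this pair equals the log likelihood ratio of a Gaussian shift evaluated at the root of the *partial* likelihood ratio, up to a remainder of order one or less. For bounded covariates this remains true when the Kullback–Leibler divergence is a small multiple of $n$. Both the size and the optimality of the test follow. To our knowledge neither was known for the Cox model at these levels.

Section 2 contains the main theorems and Sect. 3 their application to the EBIC. Appendix A discusses the assumptions and sharpness, and Appendix B contains the proofs.

## 2 Size and power of the partial likelihood ratio test

We first describe the model and the conditions. We then state results on the null distribution (Theorem 1), on optimality (Theorem 2), and on the score and Wald statistics (Theorem 3).

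Subject $i$ has a design variable $\zeta_i$. It consists of a measurable covariate path $z_i(t)\in\mathbb R^d$, $0\le t\le1$, a censoring time $C_i\le1$, and possibly other baseline variables. The $n$ subjects are independent. The laws of the $\zeta_i$ are arbitrary and are held fixed. They may differ between subjects and may be degenerate, so fixed designs and covariate-dependent censoring are included.

Given $\zeta_i$, the survival time $T_i$ has hazard
$$b_i(t)=h(t)\exp\{z_i(t)^\tau\beta\}.$$
We call the distribution determined by $(\beta,h)$ a *Cox law*. Put $N_i(t)=\mathbb 1\{T_i\le\min(t,C_i)\}$ and $Y_i(t)=\mathbb 1\{\min(T_i,C_i)\ge t\}$. The log partial likelihood is
$$\ell_n(\beta)=\sum_i\int_0^1\Big\{z_i^\tau\beta-\ln\sum_jY_j\exp(z_j^\tau\beta)\Big\}\,dN_i .$$

Write $\beta=(\psi,\lambda)$ with $\psi\in\mathbb R^k$, $1\le k\le d$. A *null law* is a Cox law with $\psi=0$. Define
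$$R=\Big[2\Big\{\sup\ell_n-\sup_{\psi=0}\ell_n\Big\}\Big]^{1/2},\qquad r=\operatorname{sign}(\hat\psi)R\quad(k=1).$$
Here $\hat\psi$ is the maximum partial likelihood estimator, and quantities that are undefined for a sample are given arbitrary values. A *test* is any $[0,1]$-valued function of all the $(\zeta_i,N_i)$. It may use the exact failure times and the laws of the $\zeta_i$.

For a Cox law, let
$$e(t)=\frac{\sum_iE(Y_ib_iz_i)}{\sum_iE(Y_ib_i)},\qquad J=\sum_iE\int_0^1(z_i-e)(z_i-e)^\tau Y_ib_i\,dt .$$
Times at which the denominator vanishes carry no failures and are deleted throughout.

**Assumption A1** There is a deterministic function $h^*$ such that almost surely $b_i(t)\le h^*(t)$ for all $i,t$, and $\int_0^1h^*\le A$, where $A\ge1$.

**Assumption A2** $J$ is nonsingular, and almost surely $|J^{-1/2}\{z_i(t)-e(t)\}|\le\epsilon$ for all $i,t$.

Throughout,
$$\Delta=(2Ad)^\nu\epsilon,$$
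where $\nu$ is a sufficiently large absolute constant. We write $\bar\Phi$ for the standard normal tail function and $\chi_k$ for the square root of a $\chi^2_k$ variable.

**Theorem 1** (Null distribution) *Let $P$ be a null law satisfying A1 and A2. If $x\ge0$ and $\Delta(1+x)\le1$, then*
$$\left|\frac{P(R>x)}{P(\chi_k>x)}-1\right|\le\Delta(1+x). \tag{1}$$
*If $k=1$, the same bound holds for $P(r>x)/\bar\Phi(x)$ and for $P(r<-x)/\bar\Phi(x)$.*

The order $\epsilon(1+x)$ of the error cannot be improved; see Appendix A.

Let $\mathscr N$ be the set of null laws that satisfy A1 and A2 with $2A$ and $3\epsilon$ in place of $A$ and $\epsilon$.

**Theorem 2** (Optimality) *Let $x\ge0$ and $\Delta(1+x)\le1$. Let $\varphi$ be any test with $E\varphi\le\bar\Phi(x)$ under every law in $\mathscr N$. Let $P$ be any Cox law with $\psi\ne0$ that satisfies A1 and A2.*

*(i) For every $y\ge x$,*
$$E_P\varphi\le P(R>y)+(y-x)+\Delta. \tag{2}$$

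*(ii) Let $k=1$. The test that rejects when $r>x+\Delta$ has level $\bar\Phi(x)$ on $\mathscr N$. If $\psi>0$, then (2) holds with $r$ in place of $R$. In particular,*
$$E_P\varphi\le P(r>x+\Delta)+2\Delta .$$

*(iii) Let $k=1$ and $\psi>0$, and let $\rho^2/2$ be the infimum of $E_P\ln(dP/dP_0)$ over all null laws $P_0$. If $\Delta\rho\le1$, the infimum is attained at some $P_0$. With $\sigma^2=\operatorname{var}_P\{\ln(dP/dP_0)\}/\rho^2$,*
$$\sup_y\big|P(r>y)-\bar\Phi\{(y-\rho)/\sigma\}\big|\le\Delta .$$

The loss in (ii) does not grow with $x$. When $\Delta=O(n^{-1/2})$, a test designed for one known alternative, including its baseline hazard, gains only $O(n^{-1/2})$ in power, even at level $e^{-cn}$.

Part (i) covers two-sided and multiparameter tests. If $P(\chi_k>y)=\bar\Phi(x)$ and $k$ is fixed, then $y-x\to0$ as $x\to\infty$. So at small levels the omnibus test nearly attains the envelope in every direction. Part (iii) is a power formula for non-contiguous alternatives. It has the form found by Strassen (1962) for simple hypotheses.

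Now let $k=1$, $\ell_p(\psi)=\max_\lambda\ell_n(\psi,\lambda)$ and $j=-\ell_p''$. The score statistic is $\ell_p'(0)/\sqrt{j(0)}$, and the Wald statistic is $\hat\psi\sqrt{j(\hat\psi)}$. Put
$$\tilde z_i=\frac{\{J^{-1}(z_i-e)\}_1}{\sqrt{(J^{-1})_{11}}},\qquad\kappa_3=\sum_iE\int_0^1\tilde z_i^3\,Y_ib_i\,dt .$$

**Theorem 3** (Score and Wald statistics) *Let $k=1$, let $P$ be a null law satisfying A1 and A2, and let $Q$ be either statistic. If $x\ge1$ and $\Delta(1+x)\le1$, then*
$$\left|\ln\frac{P(Q>x)}{\bar\Phi(x)}-\frac{\kappa_3x^3}{6}\right|\le\Delta(1+x)+\Delta^2x^4 .$$

For identically distributed subjects with a fixed law and bounded covariates, $\kappa_3$ is a constant multiple of $n^{-1/2}$. Suppose that this constant is nonzero and that $x=o(\sqrt n)$. Then the normal approximation to $Q$ has vanishing relative error if and only if $x=o(n^{1/6})$, while that to $r$ always does.

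## 3 Application to the EBIC

Suppose that there are $p$ features and that the true coefficient $\beta_0$ has support $s_0$ of size $p_0$. For a model $s$, let $\hat\beta(s)$ be the maximum partial likelihood estimator, with a supremum understood if it does not exist. Then
$$\mathrm{EBIC}_\gamma(s)=-2\ell_n\{\hat\beta(s)\}+|s|\ln n+2\gamma\ln\binom p{|s|},\qquad0\le\gamma\le1 .$$
The candidate models have size at most $q$, where $q\ge p_0$. Let $J(s)$ be the matrix $J$ for the features in $s$.

**Theorem 4** (EBIC with exponentially many features) *Suppose that A1 holds, that all features are bounded by $B$, and that $J(s)\succeq(n/B)I$ whenever $s\supset s_0$ and $|s|\le q+p_0$. There are constants $c,C>0$, depending only on $A,B,q$, such that the following hold when $C\le n\le p\le e^{cn}$.*

*(i) Let $1\le m\le q-p_0$ and $t_m=m\ln n+2\gamma\ln\{\binom p{p_0+m}/\binom p{p_0}\}$. The expected number of models $s\supset s_0$ of size $p_0+m$ with $\mathrm{EBIC}_\gamma(s)\le\mathrm{EBIC}_\gamma(s_0)$ is*
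$$\binom{p-p_0}{m}P(\chi_m^2>t_m),$$
*with relative error at most $C\sqrt{(\ln p)/n}$.*

*(ii) If $\min_{j\in s_0}|\beta_{0j}|\ge C\sqrt{(\ln p)/n}$ and*
$$\gamma\ge1-\frac{\ln n-\ln\ln p}{2\ln p},$$
*then $s_0$ is the unique minimizer of the EBIC with probability at least $1-C/\ln p$.*

*(iii) Let $j\in s_0$ and $x^2=\ln n+2\gamma\ln\{(p-p_0+1)/p_0\}$. Consider any selection rule that includes $j$ with probability at most $P(\chi_1>x)$ under every Cox law whose coefficient is supported on $s_0\setminus\{j\}$. Under the true law it includes $j$ with probability at most*
$$P\big\{\mathrm{EBIC}_\gamma(s_0)<\mathrm{EBIC}_\gamma(s_0\setminus\{j\})\big\}+2/x+C/\sqrt n .$$

For bounded features, (ii) takes the consistency theorem of Luo et al. (2015) from polynomial to exponential dimension. In (iii), $P(\chi_1>x)$ is the nominal level of the EBIC's own comparison of the two models. No rule with that false inclusion rate has appreciably more power than this comparison.

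## Appendix A: remarks on the assumptions

**Remark on A1 and A2.** Suppose that the subjects are identically distributed with a fixed law, $|z_i|\le B$, $\int h<\infty$, and $J=nJ_1$ with $J_1$ positive definite. We may take
$$A=\max\Big(1,e^{B|\beta|}\int h\Big),\qquad\epsilon=\frac{2B}{\sqrt{n\lambda_{\min}(J_1)}},$$
so $\Delta=O(n^{-1/2})$.

For a single rare binary covariate, $\epsilon^{-2}$ is comparable to the expected number of failures among carriers. No lower bound on the event rate or on the risk sets is required.

Unbounded covariates are handled by conditioning on the design. For instance, suppose that the covariates are Gaussian and constant in time, that $d$, $\beta$ and $\int h$ are fixed, and that the conditional information is of order $n$. Then $\Delta=n^{-1/2+o(1)}$ with probability tending to one.

We have not optimized $\nu$, and the bounds are not meant for numerical use. Tied times and internal time-dependent covariates are not covered.

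**Remark on the sharpness of Theorem 1.** The obstruction is a lattice effect, as in the saddlepoint analysis of Niu et al. (2024). Fix integers $1\le j\le m$. Let $n_1=\lfloor\sqrt n\rfloor$ subjects have $z_i=1$ and the others $z_i=0$. Take $C_i=1$, $\beta=0$ and $\int h=m/n_1$. As $n\to\infty$, we may take $A=1$ and $\epsilon\to m^{-1/2}$.

Uniformly in $t$, the carriers form a fraction $(n_1/n)\{1+o_P(1)\}$ of the risk set, and there are $(nm/n_1)\{1+o_P(1)\}$ failures. Hence $\ell_n(\beta)-\ell_n(0)$ converges in law to $X\beta-m(e^\beta-1)$, where $X$ is Poisson with mean $m$. By concavity, the upper tail of $r$ converges to that of the Poisson signed root.

The Poisson signed root has an atom at the point $x_0$ corresponding to $X=m+j$, and $x_0\asymp j/\sqrt m$. Comparison with a geometric series gives
$$\frac{P(X\ge m+j)}{P(X>m+j)}\ge1+\frac{j+1}m .$$
So, for large $n$, the relative error of $\bar\Phi$ just below or just above $x_0$ exceeds $j/(4m)$. This is of order $\epsilon x_0$, and it does not vanish when $x_0\asymp1/\epsilon$.

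## Appendix B: proofs of the main results

We use Cramér's change of measure, with a mixture over directions as in Woodroofe (1978). The splitting of the sample is a device from Berry–Esseen theory for U-statistics (Callaert and Janssen 1978).

The letter $C$ denotes a quantity $(2Ad)^j$, with $j$ an absolute constant that may change from line to line, and $c$ denotes the reciprocal of such a quantity. We write $O(y)$ for anything of norm at most $Cy$. "Small" means at most a suitable $c$. Since $\nu$ is chosen last, we may assume that $\epsilon(1+x)$ is small.

Let $G$ be a standard normal vector in $\mathbb R^k$. Besides Bernstein's inequality, we use two published results.

**(BE)** (Raič 2019) If $W_i\in\mathbb R^k$ are independent and centred, and their sum $W$ has covariance $I_k$, then for all measurable convex sets $\mathcal C$,
$$|P(W\in\mathcal C)-P(G\in\mathcal C)|\le(42k^{1/4}+16)\sum_iE|W_i|^3 .$$

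**(GS)** (Ball 1993) The standard Gaussian surface area of a convex set in $\mathbb R^k$ is at most $4k^{1/4}$.

### B.1 Matched pairs of laws

Given a law satisfying A1 and A2, subtract $e(t)$ from the covariates. Then make the block triangular linear change that turns $J$ into $I_d$ and replaces $\psi$ by
$$(J_{\psi\psi}-J_{\psi\lambda}J_{\lambda\lambda}^{-1}J_{\lambda\psi})^{1/2}\psi .$$
This preserves the family of Cox laws, the null hypothesis and all our test statistics. Afterwards $|z_i|\le\epsilon$. We call this *standardizing at* the law.

Let $P_0$ and $P_1$ be Cox laws with hazards $a_i$ and $b_i$, and standardize at one of them. Let $\theta$ be the coefficient of $P_1$ minus that of $P_0$, so that
$$u_i=\ln(b_i/a_i)=\theta^\tau z_i+g(t).$$
Below, $f_i$ and similar symbols denote functions of $(\zeta_i,t)$. Put
$$w_i=E_1(Y_i\mid\zeta_i)\,b_i,\qquad s(t)=\sum_iEw_i,\qquad\langle f\rangle=\sum_iE\int f_iw_i\,dt,\qquad\mu=\langle z(1-e^{-u})\rangle .$$
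The pair is *matched* if
$$\text{(M1)}\quad\sum_iE\,w_i(1-e^{-u_i})=0\ \text{ for all }t,\qquad\qquad\text{(M2)}\quad\mu_\lambda=0 .$$
The full log likelihood ratio and its mean are
$$L=\ln\frac{dP_1}{dP_0}=\sum_i\int\{u_i\,dN_i+(e^{-u_i}-1)Y_ib_i\,dt\},\qquad K=E_1L=\langle u-1+e^{-u}\rangle .$$

**Lemma 1** *Suppose that (M1) holds and $\eta=\epsilon(1+|\theta|)$ is small. Then $|u_i|\le2\epsilon|\theta|$, and the information matrices of the two laws agree up to a factor $1+O(\eta)$. After recentring the $z_i$,*
$$|z_i|\le2\epsilon,\qquad\sum_iEw_iz_i=0,\qquad\langle zz^\tau\rangle=I_d+O(\eta),\qquad0\le g\le C\epsilon^2|\theta|^2,$$
$$K=\int gs\,dt=\tfrac12|\theta|^2\{1+O(\eta)\},\qquad\mu=\theta+O(\eta|\theta|).$$

*Proof* Condition (M1) says that
$$g=\ln\Big(\sum_iEw_ie^{-\theta^\tau z_i}\big/s\Big). \tag{3}$$
This gives the bound on $u_i$. Since $E_1(Y_i\mid\zeta_i)=\mathbb 1(C_i\ge t)\exp(-\int_0^tb_i)$, the $w_i$ equal their counterparts under $P_0$ up to factors $1+O(\eta)$. A weighted variance is a minimum over centres, so the same holds for the information matrices.

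Subtract from $z_i(t)$ its mean under the weights $w_i(t)$. This changes none of $u_i$, $\mu$ and $\ell_n$. With $v(t)=\sum_iEw_iz_iz_i^\tau/s$, (3) gives $g=\frac12\theta^\tau v\theta\{1+O(\eta)\}$. By (M1), $K=\langle u\rangle=\int gs\,dt$. Finally, $\mu=\langle zu\rangle+O(\epsilon\langle u^2\rangle)$, where $\langle zu\rangle=\langle zz^\tau\rangle\theta$ and $\langle u^2\rangle=O(K)$. □

**Lemma 2** *(a) Standardize at a null law $P_0$ satisfying A1 and A2. Let $\omega\in\mathbb R^k$ be a unit vector, and let $\rho>0$ with $\epsilon(1+\rho)$ small. There is a matched $P_1$ with $K=\rho^2/2$ and $|\theta|\le2\rho$, for which $\theta_\psi$ is a positive multiple of $\omega$.*

*(b) Standardize at a law $P_1$ satisfying A1 and A2, whose standardized coefficient has $\psi_1\ne0$. Suppose that $\epsilon(1+|\psi_1|)$ is small. There is a matched $P_0\in\mathscr N$ with $|\theta|\le2|\psi_1|$, and it minimizes $K$ over all null laws.*

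*Proof* (a) Given $\theta$ and $g$, put $y_i=\mathbb 1(C_i\ge t)\exp(-\int_0^ta_ie^{\theta^\tau z_i+g})$. Then (M1) reads
$$g=-\ln\frac{\sum_iE\,y_ia_ie^{\theta^\tau z_i}}{\sum_iE\,y_ia_i}.$$
On the set $\sup|g|\le1/A$, the right side is bounded by $\epsilon|\theta|$. Changing $g$ by $\delta$ in the supremum norm changes the weights $y_ia_i$ by factors $1+O(\delta)$, while the quantities averaged are $1+O(\epsilon|\theta|)$. So the right side is a contraction in $g$. It is also Lipschitz in $\theta$. Its fixed point therefore depends continuously on $\theta$, and so do $K$ and $\mu$.

Take $\theta=(y\omega,\theta_\lambda)$, with $(y,\theta_\lambda)$ in the ball of radius $\rho/4$ about $(\rho,0)$. By Lemma 1, the map $(y,\theta_\lambda)\mapsto(\sqrt{2K},\mu_\lambda)$ differs from the identity by at most $\rho/24+O(\eta\rho)<\rho/4$. By Brouwer's theorem it takes the value $(\rho,0)$.

(b) Now the $w_i$ are fixed. For each $\theta$, the function $g$ in (3) minimizes $K$ pointwise in $t$. The minimum $K(\theta)=\int gs\,dt$ is convex, with gradient $\mu$.

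Null laws correspond to $\theta_\psi=\psi_1$. By Lemma 1, the minimum of $K(\theta)$ over $|\theta_\lambda|\le|\psi_1|$ is interior. It is therefore global, and (M2) holds there. Lemma 1 also shows that $P_0\in\mathscr N$. □

### B.2 Linear statistics and remainders

In B.2 and B.3 we fix a matched pair with $\eta$ small, recentre as in Lemma 1, and work under $P_1$. Assumption A1 holds for $P_1$ with $2A$ in place of $A$. Put
$$\rho=\sqrt{2K},\qquad\omega=\theta_\psi/|\theta_\psi| .$$
By Lemma 1 and (M2), $\theta=(\rho\omega,0)+O(\eta\rho)$. We allow $P_1=P_0$, in which case $\rho=0$ and $\omega$ is arbitrary.

Let $dM_i=dN_i-Y_ib_i\,dt$, $N=\sum N_i$, $M=\sum M_i$ and $S=\sum Y_ib_i$. The $M_i$ are martingales in the filtration generated by all the $\zeta_i$ and the past of the $N_i$.

A *linear statistic of scale $\delta$* is a sum
$$\sum_i\int(f_i\,dN_i+f_i'Y_ib_i\,dt),\qquad|f_i|+|f'_i|=O(\epsilon\delta),\quad\langle|f|^2+|f'|^2\rangle=O(\delta^2).$$
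Its summands are independent and $O(\epsilon\delta)$. Its variance is $O(\delta^2)$, by Cauchy–Schwarz and because $N_i$ jumps at most once. For example, $Z=\sum\int z_i\,dM_i$ has scale 1.

Write
$$L=\sum_i\int u_i\,dM_i+\sum_i\int(u_i-1+e^{-u_i})Y_ib_i\,dt .$$
By Lemma 1, both $u_i-\rho\,\omega^\tau z_{i,\psi}$ and $u_i-1+e^{-u_i}$ are $O(\epsilon\eta\rho)$, and their squares have $\langle\cdot\rangle=O(\eta^2\rho^2)$. Hence $L-K=\rho(\omega^\tau Z_\psi+\Gamma)$, where $\Gamma$ is a centred linear statistic of scale $\eta$. If $\rho=0$, take $\Gamma=0$. Define
$$W=Z_\psi+\Gamma\omega,\qquad V=\rho\omega+W .$$
Then
$$L=\rho\,\omega^\tau V-\rho^2/2,\qquad\Sigma:=\operatorname{cov}W=I_k+O(\eta), \tag{4}$$
and $W$ is a sum of independent centred vectors $W_i=O(\epsilon)$.

Divide the subjects into three groups so that the sum of the $W_i$ over each group has covariance at least $I_k/4$. This is possible. Under a uniformly random assignment, each group's covariance has mean $\Sigma/3$, and its mean squared Frobenius deviation is at most $\sum_i(E|W_i|^2)^2=O(\epsilon^2)$.

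Call $X$ *subexponential* if $E\exp(c|X|)\le2$. A sum of at most $C$ such variables is again subexponential. An *envelope* is a variable $D\ge1$ of the form
$$D^2=1+D_1^2+D_2^2+D_3^2,$$
where $D_m^2$ is subexponential and does not involve the subjects of group $m$. Thus $P_1(D\ge y)\le Ce^{-cy^2}$.

Denote risk-set averages by $\bar f=\sum Y_ib_if_i/S$, with $0/0=0$. Call $f$ *centred* if $\sum_iEw_if_i=0$ for all $t$.

**Lemma 3** *For any list of at most $C$ statistics of the following two kinds, there is a common envelope $D$ with these properties.*

*(a) A linear statistic of scale $\delta$ differs from its mean by $O\{\delta(D+\epsilon D^2)\}$.*

*(b) If $f$ is centred and $|f_i|\le1$, then*
$$\Big|\int\bar f\,dM\Big|+\int\bar f^{\,2}\,(dN+S\,dt)=O(D^2).$$

*Proof* (a) Consider the sum over one group. Let $D'\ge0$ be the least number for which it is within $C\delta(D'+\epsilon D'^2)$ of its mean. By Bernstein's inequality, $D'^2$ is subexponential.

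(b) Let a superscript $m$ denote summation over group $m$. Let $X_f^m$ and $X_1^m$ be the deviations of $\sum^mY_ib_if_i$ and of $S^m$ from their means. At each $t$, each of these six processes is a sum of independent terms bounded by $2h^*$, with total variance at most $h^*s$.

Put $H(X)=\min(X^2/s,|X|)$. Bernstein's inequality gives $P_1\{H(X)>h^*y\}\le2e^{-y/4}$. By Jensen's inequality for the probability measure proportional to $h^*dt$, the integral $\int H(X)\,dt$ is subexponential.

Let $\tilde X$ be $X/s$ clipped to $[-1,1]$, and let $\Xi$ be the sum of the six squares $\tilde X^2$. We claim that
$$\bar f=\sum_m\tilde X_f^m+O(\Xi),\qquad\bar f^{\,2}=O(\Xi). \tag{5}$$
If any clipping occurs, then $\Xi\ge1$ and (5) is trivial. Otherwise, use the identity $\bar f=\sum_mX^m_f/s-\bar f\sum_mX_1^m/s$. It first gives $\bar f=O(\sqrt\Xi)$, and then (5).

By (5), it suffices to bound
$$\int\tilde X^2S^l\,dt,\qquad\int\tilde X\,dM^l,\qquad\int\tilde X^2\,dM^l$$
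for each of the six processes and each group $l$. Each of these variables involves at most two groups, so it remains to show that each is subexponential.

We have $\tilde X^2s\le H(X)$ and $S^l\le s+|X_1^l|$. Separating the cases $|X_1^l|\le s$ and $|X_1^l|>s$ gives
$$\tilde X^2S^l\le2H(X)+2H(X_1^l).$$
So the first variable, call it $\mathcal V$, is subexponential.

Let $\mathcal M$ be either of the other two. It is the terminal value of a martingale with jumps at most 1 and predictable variation at most $\mathcal V$. The exponential supermartingale gives $E_1\exp(y\mathcal M-y^2\mathcal V)\le1$ for $|y|\le1$. By Cauchy–Schwarz, $E_1e^{y\mathcal M/2}\le(E_1e^{y^2\mathcal V})^{1/2}$, so $\mathcal M$ is subexponential. □

Let $\pi(v)$ stand for either $|v|$ or $\omega^\tau v$. In both cases the sublevel sets of $\pi$ are convex.

**Lemma 4** *(a) For any envelope $D$, any interval $\mathcal I$ of length $l$, and any $j\ge1$,*
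$$P_1\{\pi(V)\in\mathcal I,\ D\ge j\}\le C(l+\epsilon)e^{-cj^2}.$$

*(b) The distribution functions of $\pi(V)$ and $\pi(\rho\omega+\Sigma^{1/2}G)$ differ by $O(\epsilon)$. If $F\ge0$ has total variation $\mathrm{TV}(F)$, then*
$$|E_1F\{\pi(V)\}-EF\{\pi(\rho\omega+G)\}|\le C\epsilon\,\mathrm{TV}(F)+C\eta\min\Big(\sup F,\int F\Big).$$

*Proof* A Gaussian vector with covariance at least $I_k/4$ has the law of $G/2$ plus an independent vector. By (GS), its image under $\pi$ has density $O(1)$, whatever its mean. Also $\sum E|W_i|^3=O(\epsilon)$.

(a) If $D\ge j$, then $D_m^2\ge(j^2-1)/3$ for some $m$. Condition on the other two groups, which determine $D_m$. Apply (BE) to the sum over group $m$, and use the density bound.

(b) The first claim follows from (BE). Integration by parts then gives the term $C\epsilon\,\mathrm{TV}(F)$.

The ratio of the $N(0,\Sigma)$ and $N(0,I_k)$ densities at $v$ is $\exp\{O(\eta)(1+|v|^2)\}$. So their difference is at most $C\eta$ times the $N\{0,(1+1/k)I_k\}$ density. Together with the density bound, this gives the second term. □

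### B.3 The representation

Let $\ell(\vartheta)$ be $\ell_n$ evaluated at the coefficient of $P_0$ plus $\vartheta$. Let $U$ be its gradient and $I(\vartheta)$ its negative Hessian. Let $D$ be an envelope for the statistics appearing in the proofs below, taken coordinatewise. Put
$$\mathcal E=\{\epsilon D\le c_1\},\qquad\xi=\epsilon(\rho+D),$$
where $c_1$ is small. Then $P_1(\mathcal E^c)\le Ce^{-c/\epsilon^2}$. On $\mathcal E$, $\xi$ is small, and $Z$ and $W$ are $O(D)$.

**Lemma 5** *On $\mathcal E$,*
$$\ell(\theta)-\ell(0)=L+O(\xi D^2),\qquad U(\theta)=Z+O(\xi D),\qquad U(0)=\mu+Z+O(\xi D),$$
*and $I(\vartheta)=I_d+O(\xi+\epsilon|\vartheta|)$ whenever $\epsilon|\vartheta|$ is small.*

*Proof* Put $f_i=e^{-u_i}-1$. By (M1) it is centred, and it is $O(\epsilon\rho)$. We have
$$\ell(\theta)-\ell(0)=\sum_i\int u_i\,dN_i+\int\ln(1+\bar f)\,dN,\qquad L=\sum_i\int u_i\,dN_i+\int\bar fS\,dt .$$
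The difference is $\int\bar f\,dM+O(\int\bar f^2dN)=O(\epsilon\rho D^2)$ by Lemma 3(b). Similarly,
$$U(\theta)=Z-\int\bar z\,dM=Z+O(\epsilon D^2).$$

Next, put $e_0=\sum_iEw_iz_if_i/s$ and $q_i=(z_i-e_0)(1+f_i)$. Then $|e_0|^2\le C\eta^2\operatorname{tr}v$, and $q$ is centred and $O(\epsilon)$. The risk-set mean of $z$ at $\vartheta=0$ is $e_0+\bar q/(1+\bar f)$. By Lemma 3(b) and Cauchy–Schwarz,
$$\int\frac{\bar q}{1+\bar f}\,dN=\int\bar qS\,dt+O(\epsilon D^2).$$
Consequently,
$$U(0)=Z-\Big[\int e_0\,dM+\sum_i\int(z_i-e_0)f_iY_ib_i\,dt\Big]+O(\epsilon D^2).$$
The bracket is a linear statistic of scale $\eta$ with mean $-\mu$. This gives the formula for $U(0)$.

Finally,
$$I(\theta)=\Big[\int v\,dM+\sum_i\int z_iz_i^\tau Y_ib_i\,dt\Big]+\int\overline{(zz^\tau-v)}\,dM-\int\bar z\bar z^\tau\,dN. \tag{6}$$
The bracket is a linear statistic of scale $\epsilon$ with mean $\langle zz^\tau\rangle$. The other two terms are $O(\epsilon^2D^2)$. So $I(\theta)=I_d+O(\xi)$.

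In passing from $\theta$ to $\vartheta$, the normalized risk-set weights change by factors within $\exp(\pm4\epsilon|\vartheta-\theta|)$. The same therefore holds for the quadratic form $I$, as in Huang et al. (2013). □

Let $\mathbf R=R\hat\psi/|\hat\psi|$. When this is undefined, let $\mathbf R$ be any vector of length $R$. For $k=1$ we have $\mathbf R=r$.

**Proposition 1** *If $P_0$ is a null law, then on $\mathcal E$, for both choices of $\pi$,*
$$\pi(\mathbf R)=\pi(V)+O(\epsilon D^2). \tag{7}$$
*Consequently,*
$$L=\rho\,\omega^\tau\mathbf R-\rho^2/2+O(\epsilon\rho D^2)\quad\text{on }\mathcal E, \tag{8}$$
$$\sup_y\big|P_1\{\pi(\mathbf R)>y\}-P_1\{\pi(V)>y\}\big|=O(\epsilon). \tag{9}$$

*Proof* By Lemma 5, $I=I_d+O(\xi)$ on a ball of radius $C(\rho+D)$. By concavity, the unrestricted maximizer $\hat\vartheta$ and the maximizer over $\vartheta_\psi=0$ exist, are unique, and lie in this ball. Expand about $\theta$ and about $0$ respectively, and use (M2). This gives $\hat\vartheta=\theta+Z+O(\xi D)$ and
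$$\ell(\hat\vartheta)-\ell(\theta)=\tfrac12|Z|^2+O(\xi D^2),\qquad\max_{\vartheta_\psi=0}\ell-\ell(0)=\tfrac12|Z_\lambda|^2+O(\xi D^2).$$

By (4), $|V|^2=2L+|W|^2$. Also $W=Z_\psi+O(\xi D)$. Hence
$$R^2=|V|^2+O(\xi D^2),\qquad\varkappa\hat\psi=V+O(\xi D), \tag{10}$$
where $\varkappa=\rho/|\theta_\psi|=1+O(\eta)$, with $\varkappa=1$ if $\rho=0$. The bound on $I$ also gives $R=|\hat\psi|\{1+O(\xi)\}$.

Let $C'$ be large. If $\rho\le C'D$, then $\xi=O(\epsilon D)$. The last two relations give $\mathbf R=V+O(\epsilon D^2)$, which implies (7).

If $\rho>C'D$, then $|V|\ge\rho/2$ and $\xi\le2\epsilon\rho$. So (10) gives $R=|V|+O(\epsilon D^2)$. It follows that
$$|\mathbf R-\varkappa\hat\psi|=\big|R-\varkappa|\hat\psi|\big|=O(\xi D),$$
and so $\mathbf R=V+O(\xi D)$. Both $\mathbf R$ and $V$ lie within $O(D)$ of $\rho\omega$. In that region the gradient of $v\mapsto|v|-\omega^\tau v$ is $O(D/\rho)$. Thus
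$$\omega^\tau(\mathbf R-V)=R-|V|+O(\xi D^2/\rho)=O(\epsilon D^2).$$
This proves (7), and (8) follows from (4).

For (9), on $\mathcal E$ the two events can differ only if $|\pi(V)-y|\le C\epsilon D^2$. Apply Lemma 4(a) on each set $\{j\le D<j+1\}$ and sum over $j$. □

**Lemma 6** *Let a Cox law with coefficient $\beta$ satisfy A1 and A2, and let $t\ge1$ with $\epsilon t$ small. With probability at least $1-Ce^{-ct^2}$,*
$$\ell_n(\beta')\le\ell_n(\beta)-t^2/8\quad\text{whenever}\quad|J^{1/2}(\beta'-\beta)|\ge t .$$

*Proof* Use Lemma 5 with both laws equal to the given one. On $\{D\le ct\}$ and for $|\vartheta|=t$,
$$\ell(\vartheta)-\ell(0)\le CDt-t^2/4\le-t^2/8 .$$
Concavity extends this to $|\vartheta|\ge t$. □

### B.4 Proofs of the theorems

*Proof of Theorem 1* Standardize at $P_0=P$.

*Step 1: the central range.* Take $P_1=P_0$. By (9) and Lemma 4(b), both approximations have absolute error $O(\epsilon)$. This suffices when $x^2\le k+1$, because the approximating probabilities are then at least $c$. By (7), also $P_0(R>1/\epsilon)\le Ce^{-c/\epsilon^2}$.

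From now on, $x^2>k+1$. Terms of size $Ce^{-c/\epsilon^2}$ are $O\{\epsilon\bar\Phi(x)\}$, and so are negligible.

*Step 2: change of measure.* Put $\rho=\sqrt{x^2-k}$ and $\Omega(y)=\int e^{y\omega_1}d\omega$, where $d\omega$ is the uniform probability on the unit sphere of $\mathbb R^k$. Then
$$P_0(x<R\le1/\epsilon)=\int\Pi(\omega)\,d\omega,\qquad\Pi(\omega)=E_0\Big[\frac{e^{\rho\omega^\tau\mathbf R}}{\Omega(\rho R)};\ x<R\le1/\epsilon\Big].$$
We estimate $\Pi(\omega)$ uniformly in $\omega$, using the law $P_1$ given by Lemma 2(a).

By (4), $E_1e^{-2L}\le e^{8\rho^2}$, since the summands of $2\rho\omega^\tau W$ are bounded by 1. By Cauchy–Schwarz,
$$P_0(\mathcal E^c)\le C\exp(4\rho^2-c/\epsilon^2).$$
The integrand in $\Pi(\omega)$ is at most $e^{\rho/\epsilon}$, and $\epsilon\rho$ is small. So the contribution of $\mathcal E^c$ is negligible.

On $\mathcal E$ we have $R\le\rho+CD\le1/\epsilon$. By (8), up to negligible terms,
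$$\Pi(\omega)=E_1\big[F(R)e^{O(\epsilon\rho D^2)};\mathcal E\big],\qquad F(y)=\frac{e^{\rho^2/2}}{\Omega(\rho y)}\mathbb 1(y>x).$$

*Step 3: removal of the remainder.* Put $F_0=F(x+)$. The function $(\ln\Omega)'$ is increasing, is at most 1, and is at least $1/(ek)$ at the point 1. Since $\rho x\ge1$, the function $\ln F$ is $\rho$-Lipschitz on $(x,\infty)$, and $F(y)\le F_0e^{-c\rho(y-x)}$ there. By (7), on $\mathcal E$,
$$\big|F(R)e^{O(\epsilon\rho D^2)}-F(|V|)\big|\le e^{C\epsilon\rho D^2}\Big[C\epsilon\rho D^2F(|V|)+F_0\mathbb 1\big\{\big||V|-x\big|\le C\epsilon D^2\big\}\Big].$$

Cut $(x,\infty)$ into intervals of length $1/\rho$. Lemma 4(a) gives
$$E_1\{F(|V|);D\ge j\}\le CF_0\rho^{-1}e^{-cj^2}.$$
Apply Lemma 4(a) to the indicator as well. Since $\epsilon\rho$ is small, the set $\{j\le D<j+1\}$ contributes $O(\epsilon F_0j^2e^{-cj^2/2})$ to the expected difference. The sum over $j$ is $O(\epsilon F_0)$, as is $E_1\{F(|V|);\mathcal E^c\}$.

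Now use Lemma 4(b), with $\mathrm{TV}(F)=2F_0$, $\int F=O(F_0/\rho)$ and $\eta=O(\epsilon\rho)$. Up to negligible terms,
$$\Pi(\omega)=EF(|\rho\omega+G|)+O(\epsilon F_0). \tag{11}$$

*Step 4: the Gaussian term.* Let $p_\rho$ be the density of $|\rho\omega+G|$, and $p_\circ$ that of $\chi_k$. Their ratio at $y$ is $e^{-\rho^2/2}\Omega(\rho y)$. So the expectation in (11) is exactly $P(\chi_k>x)$, and $F_0=p_\circ(x)/p_\rho(x)$.

For $y\ge x$ we have $p_\circ(y)\ge p_\circ(x)e^{-(y^2-x^2)/2}$. Mills' inequality then gives $p_\circ(x)\le(1+x)P(\chi_k>x)$.

It remains to check that $p_\rho(x)\ge c$. For $k=1$ this holds because $|x-\rho|\le1$. For $k\ge2$, write
$$|\rho\omega+G|^2=(\rho+G_1)^2+\chi^2_{k-1}.$$
The event $|G_1|\le1/(4\rho)$ has probability at least $c/\rho$. On it, $x^2-(\rho+G_1)^2$ lies in $[k-1,k+1]$, where the $\chi^2_{k-1}$ density is at least $c$. Hence $p_\rho(x)\ge2xc/\rho\ge c$.

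Thus $F_0=O\{(1+x)P(\chi_k>x)\}$, and (1) follows.

*Step 5: the signed root.* Take $\omega=\pm1$ and $\rho=x$, and use no mixture. By (8), up to negligible terms,
$$P_0(\omega r>x)=E_1\big[F(\omega r)e^{O(\epsilon\rho D^2)};\mathcal E\big],\qquad F(y)=e^{x^2/2-xy}\mathbb 1(y>x).$$
Step 3 applies with $\pi(v)=\omega v$. Here $EF(x+G)=\bar\Phi(x)$ and $F_0=e^{-x^2/2}=O\{(1+x)\bar\Phi(x)\}$. □

*Proof of Theorem 2* Standardize at $P_1=P$, and let $\psi_1$ be the standardized value of $\psi$. Put $t=c_2/\epsilon$, with $c_2$ small enough for Lemmas 2(b) and 6 and for Proposition 1.

*Distant alternatives.* Suppose that $|\psi_1|>t$. By Lemma 6, with probability $1-O(\epsilon)$ we have $R\ge t/2$ and, if $k=1$, $\hat\psi$ has the sign of $\psi_1$. This proves (2) and its version for $r$ when $y<t/2$. If $y\ge t/2$, then $y-x\ge1$ and there is nothing to prove.

*Other alternatives.* Suppose that $|\psi_1|\le t$, and take $P_0\in\mathscr N$ from Lemma 2(b). By (4), $\omega^\tau V$ is an increasing function of $L$. With $\Lambda=e^{\rho x-\rho^2/2}$, we therefore have
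$$\{\varphi-\mathbb 1(\omega^\tau V>x)\}(e^L-\Lambda)\le0 .$$
Integration under $P_0$ gives
$$E_1\varphi\le P_1(\omega^\tau V>x)+\Lambda\{\bar\Phi(x)-P_0(\omega^\tau V>x)\}. \tag{12}$$

Let $F(y)=e^{-\rho(y-x)}\mathbb 1(y>x)$. Then
$$\Lambda P_0(\omega^\tau V>x)=E_1F(\omega^\tau V),\qquad\Lambda\bar\Phi(x)=EF(\rho+\omega^\tau G).$$
Here $\mathrm{TV}(F)=2$, $\sup F=1$ and $\int F=1/\rho$. By Lemma 4(b), the last term in (12) is
$$O\{\epsilon+\eta\min(1,1/\rho)\}=O(\epsilon).$$

By Lemma 4(b) again, $\omega^\tau V$ is within Kolmogorov distance $O(\epsilon)$ of $N(\rho,\sigma^2)$, where $\sigma^2=\omega^\tau\Sigma\omega=1+O(\eta)$. This normal density is less than 1. Together with (9), we obtain
$$E_1\varphi\le P_1(\omega^\tau\mathbf R>y)+(y-x)+O(\epsilon).$$
Now $\omega^\tau\mathbf R\le R$, and $\omega^\tau\mathbf R=r$ when $k=1$ and $\psi>0$. This proves (i) and the power bounds in (ii).

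*The level.* Theorem 1 gives $P'(r>y)\le\bar\Phi(y)\{1+C\epsilon(1+y)\}$ for $P'\in\mathscr N$ and $y\ge0$ with $\epsilon(1+y)$ small. Also $-(\ln\bar\Phi)'(y)\ge(1+y)/3$ for $y\ge0$. So $P'(r>x+C'\epsilon)\le\bar\Phi(x)$ for a suitable $C'$, and $\Delta\ge C'\epsilon$.

*Part (iii).* If $|\psi_1|>t$, convexity of $K(\theta)$ and Lemma 1 give $K\ge t^2/4$ for every null law. This contradicts $\Delta\rho\le1$. So Lemma 2(b) applies. By (4), $\operatorname{var}L=\rho^2\sigma^2$, and the claim follows from (9) and the normal approximation above. □

*Proof of Theorem 3* Standardize at $P$, take $P_1=P_0=P$, and work on $\mathcal E$. The first covariate is now $\tilde z_i$, and $|\kappa_3|\le\epsilon$.

The derivative $\mathcal T(\vartheta)$ of $I(\vartheta)$ is the integral against $dN$ of the third central moments in the risk sets. Its own derivative is the integral of the fourth cumulants. For $\vartheta=O(D)$, these are bounded by $C\epsilon\operatorname{tr}I=O(\epsilon)$ and $C\epsilon^2\operatorname{tr}I=O(\epsilon^2)$ respectively. Moreover,
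$$\mathcal T(0)_{111}=\int\Big(\overline{\tilde z^3}-3\,\bar{\tilde z}\,\overline{\tilde z^2}+2\,\bar{\tilde z}^{\,3}\Big)\,dN=\kappa_3+O(\epsilon^2D).$$
For the first term, use the decomposition (6) with $\tilde z^3$ in place of $zz^\tau$. For the others, use Cauchy–Schwarz together with $\int\bar{\tilde z}^{\,2}dN=O(\epsilon^2D^2)$ and $\int(\overline{\tilde z^2})^2dN=O(\epsilon^2)$.

For $\psi$ between 0 and $\hat\psi$, the profile maximizer $\vartheta(\psi)$ satisfies $\ell\{\vartheta(\psi)\}\ge\ell(0)$, and so is $O(D)$. Its derivative $\dot\vartheta$ minimizes $v^\tau Iv$ subject to $v_1=1$, and the minimum is $j(\psi)$. Hence
$$\dot\vartheta=(1,0)+O(\epsilon D),\qquad j(0)=1+O(\epsilon D),\qquad j'(\psi)=\mathcal T[\dot\vartheta,\dot\vartheta,\dot\vartheta]=\kappa_3+O(\epsilon^2D).$$

We have $\ell_p'(0)=\int_0^{\hat\psi}j$ and $r^2=2\int_0^{\hat\psi}\psi j(\psi)\,d\psi$. With $y=\hat\psi\sqrt{j(0)}$, both choices of $Q$ therefore satisfy
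$$Q=y+\tfrac12\kappa_3y^2+O(\epsilon^2D^3),\qquad r=y+\tfrac13\kappa_3y^2+O(\epsilon^2D^3).$$
So $Q=r+\kappa_3r^2/6+O(\epsilon^2D^3)$.

Outside an event of probability at most $\epsilon e^{-2x^2}$, we have $D\le C\{x+\sqrt{\ln(1/\epsilon)}\}$. Then $\mathcal E$ holds, $\epsilon|r|$ is small, and $\epsilon^2D^3=O(\epsilon+\epsilon^2x^3)$. Apart from that exceptional event, $\{Q>x\}$ lies between the two events
$$\{r>x-\kappa_3x^2/6\pm C(\epsilon+\epsilon^2x^3)\}.$$
Apply Theorem 1, and use
$$\ln\bar\Phi(x-y)-\ln\bar\Phi(x)=xy+O(y^2+|y|/x),\qquad|y|\le x/2 .$$
The exceptional probability is $O\{\epsilon\bar\Phi(3x/2)\}$, so it does not affect the result. □

*Proof of Theorem 4* Here constants depend on $A,B,q$. Every model $s\supset s_0$ of size at most $q+p_0$ satisfies A2 with $\epsilon=O(n^{-1/2})$.

(i) Such a model of size $p_0+m$ is at least as good as $s_0$ exactly when $R^2\ge t_m$, where $R$ tests the $m$ extra coefficients. Since $t_m\le3m\ln p$, Theorem 1 applies when $c$ is small. By continuity it also covers the non-strict inequality. Sum over the models.

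(ii) We have $t_m\ge m(2\ln p+\ln\ln p)-O(1)$ and $t_m\asymp\ln p$. Also $P(\chi_m^2>t)\le Ct^{m/2-1}e^{-t/2}$ for $t\ge1$. So each expectation in (i) is $O(1/\ln p)$.

If $s\not\supset s_0$, apply Lemma 6 in the model $s\cup s_0$ with $t^2=C'\ln p$. By the condition on $\min|\beta_{0j}|$, every coefficient supported on $s$ is at standardized distance at least $t$ from $\beta_0$. Hence, except with probability $Ce^{-ct^2}$,
$$\mathrm{EBIC}_\gamma(s)-\mathrm{EBIC}_\gamma(s_0)\ge t^2/4-3p_0\ln p>0 .$$
For large $C'$, the union bound over the at most $(p+1)^q$ models is $O(1/p)$.

(iii) The EBIC prefers $s_0$ to $s_0\setminus\{j\}$ exactly when $R>x$, where $R$ tests the $j$th coefficient within $s_0$. Define $x'$ by $\bar\Phi(x')=2\bar\Phi(x)$. Since $x\ge2$ and $-(\ln\bar\Phi)'(y)\ge y$, we have $x'\ge x/2$ and $x-x'\le2/x$. Apply (2) to the indicator that $j$ is selected, with $x'$ in place of $x$ and with $y=x$. □

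## References

Andersen, P. K., Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *The Annals of Statistics*, *10*, 1100–1120.

Bahadur, R. R. (1967). An optimal property of the likelihood ratio statistic. *Proceedings of the Fifth Berkeley Symposium*, *1*, 13–26.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete and Computational Geometry*, *10*, 411–420.

Barndorff-Nielsen, O. E., Wood, A. T. A. (1998). On large deviations and choice of ancillary for $p^*$ and $r^*$. *Bernoulli*, *4*, 35–63.

Begun, J. M., Hall, W. J., Huang, W.-M., Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *The Annals of Statistics*, *11*, 432–452.

Bi, W., Fritsche, L. G., Mukherjee, B., Kim, S., Lee, S. (2020). A fast and accurate method for genome-wide time-to-event data analysis and its application to UK Biobank. *American Journal of Human Genetics*, *107*, 222–233.

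Callaert, H., Janssen, P. (1978). The Berry–Esseen theorem for U-statistics. *The Annals of Statistics*, *6*, 417–421.

Chardon, H., Pathak, R., Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, J., Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, *95*, 759–771.

Choi, S., Hall, W. J., Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. *The Annals of Statistics*, *24*, 841–861.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society: Series B*, *34*, 187–220.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *Journal of the American Statistical Association*, *72*, 557–565.

Gu, M., Zheng, Z. (1993). On the Bartlett adjustment for the partial likelihood ratio test in the Cox regression model. *Statistica Sinica*, *3*, 543–555.

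Hong, H. G., Zheng, Q., Li, Y. (2019). Forward regression for Cox models with high-dimensional covariates. *Journal of Multivariate Analysis*, *173*, 268–290.

Huang, J., Sun, T., Ying, Z., Yu, Y., Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *The Annals of Statistics*, *41*, 1142–1165.

Kallenberg, W. C. M. (1978). *Asymptotic optimality of likelihood ratio tests in exponential families*. Amsterdam: Mathematisch Centrum.

Luo, S., Xu, J., Chen, Z. (2015). Extended Bayesian information criterion in the Cox model with a high-dimensional feature space. *Annals of the Institute of Statistical Mathematics*, *67*, 287–311.

Mykland, P. A. (1999). Bartlett identities and large deviations in likelihood theory. *The Annals of Statistics*, *27*, 1105–1117.

Niu, Z., Huang, Z., Ray Choudhury, J., Katsevich, E. (2024). Saddlepoint approximations for plug-in resampling. arXiv:2407.08911.

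Oosterhoff, J., van Zwet, W. R. (1972). The likelihood ratio test for the multinomial distribution. *Proceedings of the Sixth Berkeley Symposium*, *1*, 31–49.

Pierce, D. A., Bellio, R. (2015). Beyond first-order asymptotics for Cox regression. *Bernoulli*, *21*, 401–419.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli*, *25*, 2824–2853.

Strassen, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Transactions of the Third Prague Conference on Information Theory*, 689–723.

Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. *The Annals of Statistics*, *6*, 72–84.
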